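\documentclass[aps,pra,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\poly}{poly}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\DM}{D_{\mathrm M}}
\newcommand{\Ol}{O_{\mathrm{lin}}}

\begin{document}

\title{An Evidence Lower Bound and Provable Training for Quantum Denoising Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Classical diffusion models are trained with an evidence lower bound, which can be estimated from samples and controls the error of the generated distribution. The quantum denoising diffusion probabilistic model has lacked such an objective, and its overlap-based loss develops a barren plateau under Haar-random inputs. We construct an evidence lower bound for this model. The denoisers are superpositions of circuits with trainable amplitudes. The loss $\cL$ is a convex quadratic function of these amplitudes and is measured on single copies of the data. For every parameter value, a polynomial-size backward process with Haar-random input and no post-selection generates a state within measured relative entropy $\cL-S(\rho)+\varepsilon$ of the data state $\rho$. The inequality holds for every $\rho$, loses no factor in the number of qubits or timesteps, and is tight. Consequently the landscape has no plateau, and stochastic gradient descent reaches the approximation error of the ansatz in polynomial time. The main new step is a spectral factorization, carried out by a quantum circuit, that converts arbitrary amplitudes into physical denoisers at arbitrarily small cost in the loss. The results extend to conditional generation, where the loss certifies the fidelity of generated ground states.
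\end{abstract}

\maketitle

\section{Introduction}

A quantum generative model receives copies of an unknown state and must learn a circuit that prepares it. To work at scale, it needs a loss that can be measured efficiently, can be minimized efficiently, and is near its minimum only when the generated state is right. Variational models often fail the second requirement because of barren plateaus (BPs), in which gradients are exponentially small in the number of qubits~\cite{McClean}.

Classical diffusion models~\cite{SohlDickstein,Ho} owe much of their success to the evidence lower bound (ELBO). Its negative is a sum of denoising losses, one for each timestep, each estimated from noisy samples. This sum exceeds the entropy of the data by at least the relative entropy between the data and the model. Generation is thereby reduced to regression, with essentially no structural assumption on the data~\cite{Chen}.

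Zhang, Xu, Chen and Zhuang carried the diffusion architecture over to quantum data in the quantum denoising diffusion probabilistic model (QuDDPM)~\cite{QuDDPM}. They did not expect the simplification provided by the ELBO to have a quantum counterpart, and they trained each step by comparing generated states with noisy data. Cao, Zhang, Tao and Su identified a BP in this comparison, caused by the Haar-random input of the backward process~\cite{Cao}. They proposed to superpose the outputs of two circuits with trainable weights, and they applied the idea to conditional generation of ground states. Their circuit uses knowledge of how its input was prepared and post-selects at every timestep. The evidence for its trainability is numerical, on at most ten qubits.

Rigorous guarantees of efficient training have so far rested on locality. States with finite Markov length along the noise path can be generated by local recovery maps~\cite{HuLocal,Liu}, and lattice states in the trivial phase can be learned from local marginals~\cite{HuShallow}. These results leave open whether quantum diffusion has a loss that does for arbitrary quantum data what the ELBO does for classical data.

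In this work, we show that it does. We keep the scrambling forward process and the Haar-random input, and we develop the superposition idea of Ref.~\cite{Cao} into denoisers that are linear in their parameters. We give a convex loss $\cL(\bm\theta)$ and an efficient backward process whose output $\rho_{\bm\theta}$ satisfies
\begin{equation*}
\DM(\rho_0\|\rho_{\bm\theta})\le \cL(\bm\theta)-S(\rho_0)+\varepsilon
\end{equation*}
for all parameters $\bm\theta$ and all data states $\rho_0$ (Theorem~\ref{thm:elbo}). Here $\DM$ is the measured relative entropy and $S$ is the von Neumann entropy. The bound is tight for every state (Theorem~\ref{thm:tight}). Stochastic gradient descent minimizes it in polynomial time from single copies, and the gradient is large wherever the error is appreciably above the approximation error of the ansatz (Theorem~\ref{thm:train}).

We also treat conditional generation, with one copy of the target for each sampled value of the Hamiltonian parameters. Finally, we bound the approximation error for two families of states, one of which has long-range conditional mutual information.

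\section{Overview of Q\NoCaseChange{u}DDPM}

\subsection{Forward and backward processes}

There are $n$ data qubits, $d=2^n$, and logarithms are natural. The training states are drawn independently from an ensemble with mean $\rho_0$. Forward step $t\in\{1,\dots,T\}$ applies one of $r$ known circuits $U_{t,a}$ uniformly at random. The mean evolves as $\rho_t=\cN_t(\rho_{t-1})$, where
\begin{equation}\label{eq:forward}
\cN_t(X)=\sum_{a=1}^r E_{t,a}XE_{t,a}^\dagger,\qquad E_{t,a}=\frac{U_{t,a}}{\sqrt r}.
\end{equation}
The scrambling circuits of Refs.~\cite{QuDDPM,Cao} have this form when each random angle takes $r$ values and is counted as one timestep. Another example is the \emph{erasure schedule}: $T=n$, and step $t$ applies a uniformly random Pauli matrix to qubit $t$, so that $r=4$ and $\rho_T=I/d$.

The backward process starts from a Haar-random state, or from any ensemble with mean $I/d$. For $t=T,\dots,1$ it applies a circuit to the data qubits and fresh ancillas, and measures the ancillas.

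\subsection{Figure of merit}

The maximum mean discrepancy used in Ref.~\cite{Cao} equals $\Tr(\rho-\sigma)^2$, where $\rho$ and $\sigma$ are the means of the two ensembles. It is exponentially small whenever both purities are, even if the two states are perfectly distinguishable.

We also compare mean states, which are all that one copy per training state can reveal. We use the measured relative entropy $\DM$, the largest classical relative entropy between outcome distributions of a measurement. For states $\rho,\sigma$ it satisfies~\cite{BFT}
\begin{equation}\label{eq:variational}
\DM(\rho\|\sigma)=\sup_{w>0}\big[\Tr\rho\log w+1-\Tr\sigma w\big].
\end{equation}
It dominates both $\frac12\|\rho-\sigma\|_1^2$ and $-\log F(\rho,\sigma)$, where $F=\|\sqrt\rho\sqrt\sigma\|_1^2$.

\subsection{Ansatz and variational loss}

Our denoisers depend on a real label $y$. Put
\begin{equation}
\zeta=\frac{y-i}{y+i},\qquad e_k(y)=\frac{(1-\zeta)\zeta^k}{2\sqrt\pi}.
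\end{equation}
The functions $e_k$, $k\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$. Those with $k\ge0$ span the Hardy space $H^2$ of the upper half-plane, which consists of the functions with Fourier transform supported on $[0,\infty)$. Let $\cA$ be the space of bounded matrix functions with entries in $H^2$. We use the standard fact~\cite{Duren}
\begin{equation}\label{eq:hardy}
X,Y\in\cA\ \Rightarrow\ XY\in\cA\cap L^1,\quad\int_{\mathbb R}XY\,dy=0.
\end{equation}

A \emph{causal denoiser} for a step $\cN$ with Kraus operators $E_a$ is a tuple of functions $K=(K_a)$ with $K_a-E_a^\dagger\in\cA$. The ansatz is
\begin{equation}\label{eq:ansatz}
K_{t,a}(y)=E_{t,a}^\dagger+\sum_{k=0}^{m-1}\sum_{l=1}^{p}\theta_{t,k,l}\,e_k(y)\frac{W_{t,l}(a)}{\sqrt r}.
\end{equation}
The \emph{dictionary} $\{W_{t,l}(a)\}$ consists of arbitrary known unitary circuits, which may be deep and may act on all qubits. The amplitudes are complex and satisfy $\|\bm\theta_t\|_2\le R$ for each $t$, where $R\ge1$. Below, \emph{polynomial} means polynomial in $n,T,r,m,p,R$, the sizes of the circuits $U$ and $W$, and the inverse accuracy. We allow arbitrary two-qubit gates and real arithmetic.

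Write $\re X=(X+X^\dagger)/2$ and $M_K=\sum_aK_aE_a$. Define the observable
\begin{equation}\label{eq:O}
\begin{split}
O[K]={}&\frac12\int_{|y|<1}\Big[\cN^\dagger\Big(\sum_aK_a^\dagger K_a\Big)+I-2\re M_K\Big]dy\\
&+\frac12\int_{|y|>1}\sum_a(K_a-E_a^\dagger)(K_a-E_a^\dagger)^\dagger\,dy.
\end{split}
\end{equation}
The loss is
\begin{equation}\label{eq:loss}
\cL(\bm\theta)=\log d+\sum_{t=1}^T\Tr\rho_{t-1}O[K_t].
\end{equation}
It is linear in the data, so $\cL(\bm\theta)=\Tr\rho_0O_{\bm\theta}$ for an observable $O_{\bm\theta}$. It is a convex quadratic function of $\bm\theta$, and its $t$-th term involves only $\bm\theta_t$. Evaluating it requires neither a Haar-random state nor a run of the backward process.

The label $y$ is explained by the function
\begin{equation}\label{eq:z}
z(y)=\frac1{2\pi i}\log\frac{y-1}{y+1},
\end{equation}
where the argument is taken in $[0,\pi]$. Its real part is $1/2$ for real $|y|<1$ and $0$ for real $|y|>1$. For $\rho>0$, the tuple $K_a=\rho^{z}E_a^\dagger\cN(\rho)^{-z}$ is a causal denoiser. For $|y|<1$ it gives the rotated Petz maps~\cite{JRSWW}, which send $\cN(\rho)$ back to $\rho$. The ansatz approximates this unknown family by regression. The quadratic form of the loss was suggested by Kosaki's variational formula for relative entropy~\cite{Kosaki}.

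\section{The evidence lower bound for Q\NoCaseChange{u}DDPM}

Arbitrary amplitudes in Eq.~\eqref{eq:ansatz} do not define a quantum channel. We first prove a bound for suitably constrained denoisers, and then show how to enforce the constraints.

Call a causal denoiser \emph{passive} if $I-\re M_K$ is integrable and, almost everywhere,
\begin{equation}\label{eq:passive}
\begin{aligned}
\textstyle\sum_aK_a^\dagger K_a&\le I\quad\text{for }|y|<1,\\
\textstyle\sum_aK_aK_a^\dagger&\le I\quad\text{for }|y|>1.
\end{aligned}
\end{equation}
For passive $K$ put $\Ol[K]=\int_{\mathbb R}(I-\re M_K)\,dy$.

Given passive $K_1,\dots,K_T$, draw a single $y$ uniformly from $(-1,1)$ and apply the Kraus operators $K_{t,a}(y)$ to $I/d$ in the order $t=T,\dots,1$. With $K_{\bm a}=K_{1,a_1}\cdots K_{T,a_T}$, this produces the subnormalized state
\begin{equation}\label{eq:tau}
\tau=\frac12\int_{-1}^1\tau_y\,dy,\qquad\tau_y=\frac1d\sum_{\bm a}K_{\bm a}(y)K_{\bm a}(y)^\dagger.
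\end{equation}
The main theorem rests on three lemmas, which are proved in Appendices~\ref{ap:chain}, \ref{ap:factor} and~\ref{ap:circuit}.

\begin{lem}\label{lem:chain}
For passive $K_1,\dots,K_T$, every state $\rho_0$ and every $w>0$,
\begin{multline}
\Tr\rho_0\log w+1-\Tr\tau w\\
\le\log d+\sum_t\Tr\rho_{t-1}\Ol[K_t]-S(\rho_0).
\end{multline}
\end{lem}

\begin{lem}\label{lem:factor}
Let $K$ be any causal denoiser, and set
\begin{equation*}
(P_0,Q_0)=\begin{cases}
\big(I,\ \sum_aK_a^\dagger K_a\big),&|y|<1,\\[2pt]
\big(\sum_aK_aK_a^\dagger,\ I\big),&|y|>1.
\end{cases}
\end{equation*}
Let $P\ge P_0$ and $Q\ge Q_0$ be Hermitian matrix functions, bounded above and below by positive constants, with
\begin{equation*}
\frac12\int_{\mathbb R}\big(\|P-P_0\|+\|Q-Q_0\|\big)dy\le\delta.
\end{equation*}
Then $P=AA^\dagger$ and $Q=B^\dagger B$ with $A^{\pm1},B^{\pm1}\in I+\cA$. The denoiser $\tilde K_a=A^{-1}K_aB^{-1}$ is passive, and
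\begin{equation}
\Ol[\tilde K]\le O[K]+\delta I.
\end{equation}
\end{lem}

\begin{lem}\label{lem:circuit}
Let $K_t$ be given by Eq.~\eqref{eq:ansatz}, and let $0<\delta\le1/4$. There are passive denoisers $\tilde K_t$ with $\Ol[\tilde K_t]\le O[K_t]+\delta I$, and a backward process without post-selection whose mean output satisfies
\begin{equation}
\rho_{\bm\theta}\ge e^{-10T\delta}\,\tau,
\end{equation}
where $\tau$ is Eq.~\eqref{eq:tau} for $\tilde K_1,\dots,\tilde K_T$. The process is constructed from $\bm\theta$ and $\delta$, and run, in polynomial time.
\end{lem}

Together they give the central result.

\begin{thm}[Evidence lower bound]\label{thm:elbo}
From any $\bm\theta$ and $\varepsilon\in(0,1)$ one can construct, in polynomial time, a polynomial-size backward process without post-selection. Its mean output $\rho_{\bm\theta}$ satisfies, for every state $\rho_0$,
\begin{equation}\label{eq:elbo}
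\DM(\rho_0\|\rho_{\bm\theta})\le\cL(\bm\theta)-S(\rho_0)+\varepsilon.
\end{equation}
In particular, every pure state $\psi$ satisfies
\begin{equation}\label{eq:pointwise}
\log\langle\psi|\rho_{\bm\theta}|\psi\rangle\ge-\langle\psi|O_{\bm\theta}|\psi\rangle-\varepsilon.
\end{equation}
\end{thm}

\begin{proof}
Use Lemma~\ref{lem:circuit} with $\delta=\varepsilon/(11T)$. For $w>0$ put $w'=e^{-10T\delta}w$. Then
\begin{align*}
&\Tr\rho_0\log w+1-\Tr\rho_{\bm\theta}w\\
&\quad\le10T\delta+\Tr\rho_0\log w'+1-\Tr\tau w'\\
&\quad\le11T\delta+\cL(\bm\theta)-S(\rho_0),
\end{align*}
where the last step is Lemma~\ref{lem:chain} for the $\tilde K_t$. Equation~\eqref{eq:variational} gives Eq.~\eqref{eq:elbo}. For Eq.~\eqref{eq:pointwise}, take $\rho_0=|\psi\rangle\langle\psi|$ and use $\DM\ge-\log F$.
\end{proof}

Equation~\eqref{eq:pointwise} is a lower bound on the log-likelihood of the state that the circuit actually generates. The constant in Eq.~\eqref{eq:elbo} is one for all $n$ and $T$. The bound therefore remains informative for an imperfect model: a loss that exceeds $S(\rho_0)$ by $0.01n$ guarantees a relative entropy of about $0.01$ per qubit or less in every measurement. The theorem also applies if the dictionary circuits have trainable angles, since it holds for each value of those angles.

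Letting $\varepsilon\to0$ shows that $\cL\ge S(\rho_0)$. The next theorem shows that this value can be approached.

\begin{thm}[Tightness]\label{thm:tight}
For $0<\eta<1/2$ there is $m_0=\poly(r/\eta)$, independent of $n$, with the following property. For every state $\rho$ and every step $\cN$ of the form~\eqref{eq:forward}, some denoiser $K_a=E_a^\dagger+\sum_{k=0}^{m_0-1}e_kY_{k,a}$ satisfies
\begin{equation}
\Tr\rho\,O[K]\le S(\rho)-S(\cN(\rho))+3\eta
\end{equation}
and $\sum_{k,a}\Tr Y_{k,a}^\dagger Y_{k,a}\le m_0d$.
\end{thm}

\begin{proof}[Proof sketch]
Start from $\rho^zE_a^\dagger\cN(\rho)^{-z}$. Clip the ratios of eigenvalues to $[\eta,r/\eta]$, which costs at most $2\eta$ in any dimension. Then truncate the expansion in the $e_k$. Appendix~\ref{ap:tight} gives the full proof.
\end{proof}

Define the approximation error of the ansatz by
\begin{equation}
\Gamma=\min_{\bm\theta}\cL(\bm\theta)-S(\rho_0)\ge0.
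\end{equation}
If the ansatz contains the denoisers of Theorem~\ref{thm:tight}, summing over $t$ gives $\Gamma\le[\log d-S(\rho_T)]+3T\eta$. The bracket is the relative entropy between $\rho_T$ and pure noise, and it vanishes for the erasure schedule. Thus, as in the classical theory, $\Gamma$ reflects only incomplete noising and the limited expressivity of the denoisers.

\section{Trainable and Conditional Q\NoCaseChange{u}DDPM Architectures}

\subsection{Trainable QuDDPM}

Convexity of the loss and Theorem~\ref{thm:elbo} together give a complete training guarantee.

\begin{thm}[Trainability]\label{thm:train}
Fix any data state, forward process and dictionary. Let $\rho_{\bm\theta}$ be as in Theorem~\ref{thm:elbo}.

(i) At every admissible $\bm\theta$,
\begin{equation}\label{eq:gradient}
\|\nabla\cL(\bm\theta)\|_2\ge\frac{\DM(\rho_0\|\rho_{\bm\theta})-\Gamma-\varepsilon}{2R\sqrt T}.
\end{equation}

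(ii) Projected stochastic gradient descent, started at $\bm\theta=0$, returns $\bar{\bm\theta}$ with
\begin{equation}\label{eq:train}
\mathbb E\,\DM(\rho_0\|\rho_{\bar{\bm\theta}})\le\Gamma+2\varepsilon.
\end{equation}
It runs in polynomial time and uses $O(T^3p^3R^4/\varepsilon^2)$ training states, each measured separately.
\end{thm}

\begin{proof}[Proof sketch]
Part (i) follows from convexity and Eq.~\eqref{eq:elbo}. For part (ii), the data enter the quadratic loss only through expectations of unitaries. Hadamard tests therefore give unbiased gradients with polynomial variance. Appendix~\ref{ap:train} gives the full proof.
\end{proof}

Equation~\eqref{eq:gradient} holds at each parameter value, not only on average over a random initialization. An exponentially small gradient implies that the error is already at most $\Gamma+\varepsilon$, up to an exponentially small term. Haar-random inputs are therefore not an intrinsic obstacle to training.

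\subsection{Conditional QuDDPM}

Suppose that each training example consists of a random label $x$, such as the parameters of a Hamiltonian, and one copy of a state $\rho_x$. Let the dictionary circuits $W_{t,l}(a,x)$ depend on $x$ in any efficiently computable way, with amplitudes shared by all $x$. Let $\cL$ be the average of Eq.~\eqref{eq:loss} over $x$, and put $\Gamma=\min\cL-\mathbb E_xS(\rho_x)$.

\begin{cor}\label{cor:conditional}
Theorem~\ref{thm:train} holds with $\DM$ replaced by $\mathbb E_x\DM(\rho_x\|\rho_{\bm\theta,x})$. If the targets are pure states $\psi_x$, then for every $\bm\theta$ the pure state $\phi$ produced by one run with label $x$ satisfies
\begin{equation}
\mathbb E_{x,\phi}|\langle\psi_x|\phi\rangle|^2\ge e^{-\cL(\bm\theta)-\varepsilon}.
\end{equation}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:elbo} for each $x$ and average. Appendix~\ref{ap:train} is unchanged when each Hadamard test uses a fresh example. The last claim follows from Eq.~\eqref{eq:pointwise} and Jensen's inequality.
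\end{proof}

For ground states, the loss measured on fresh examples thus certifies the average fidelity. No label needs to occur twice, and the guarantee concerns the individual generated states.

\subsection{Distinctions from other models and bounds}

Quantum Boltzmann machines have likelihood objectives and evidence bounds~\cite{Amin,Vishnu}. Their training is convex when all units are visible~\cite{Coopmans}, but it requires Gibbs states of the model, which are hard to prepare in general. Hamiltonian-based models~\cite{Verdon} can have a measurable cross-entropy and an efficient sampler, but they optimize a nonconvex circuit. As far as we know, no earlier model for general quantum data combines a convex measurable loss, a tight likelihood bound and an efficient sampler at every parameter value.

Dong and Leng~\cite{DongLeng} developed score matching from copies of a state. Their end-to-end guarantee concerns the Hamiltonian parameters of high-temperature Gibbs states. Vu and Rebentrost~\cite{Vu} bound the error caused by a learned score on the manifold of pure states, where the score is a function of the state vector. The endpoint bound of Qian \emph{et al.}~\cite{Qian} is governed by the information erased at each step and does not vanish with the training error. Fayad~\cite{Fayad} showed for Gaussian models that score-based reversal can violate complete positivity. In our setting, Lemma~\ref{lem:factor} supplies physical denoisers.

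For rotated Petz maps of a reference state, inequalities such as Lemma~\ref{lem:chain} are due to Sutter, Berta and Tomamichel~\cite{SBT}, following Refs.~\cite{FR,JRSWW}. Our proof adapts their interpolation argument. Matrix spectral factorization goes back to Wiener and Masani~\cite{WM}, and our circuits use linear combinations of unitaries~\cite{CW} and singular value transformation~\cite{GSLW}. The new steps are the loss~\eqref{eq:O} for denoisers that come from no reference state, the proof that factorization cannot increase it by more than $\delta$, and the efficient implementation of that factorization.

\section{Examples}

We now bound $\Gamma$ in two cases, using the erasure schedule. Let $\mathcal P_q$ be the dictionary of all circuits $W(a)=i^{ab}\Sigma$, where $b\in\{0,1,2,3\}$ and $\Sigma$ is a Pauli string of weight at most $q$. Its size is $n^{O(q)}$.

\begin{cor}\label{cor:examples}
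(a) For each $t$, split $\{t+1,\dots,n\}$ into sets $C_t$ and $F_t$ with $|C_t|<q$. The dictionary $\mathcal P_q$, with $m,R=\poly(n/\varepsilon)$, gives
\begin{equation}\label{eq:cmi}
\Gamma\le\sum_tI(t:F_t|C_t)_{\rho_0}+\varepsilon.
\end{equation}

(b) Let $\rho_0$ be a tensor product over blocks of arbitrary sizes. Suppose that, in some product basis, each factor is supported on strings with at most $q\ge1$ excitations. The dictionary $\mathcal P_{3q+3}$, with $m=\poly(n/\varepsilon)$ and $R=n^{O(q)}\poly(1/\varepsilon)$, gives $\Gamma\le\varepsilon$.
\end{cor}

The proof is in Appendix~\ref{ap:examples}. For fixed $q$, training and generation take polynomial time, and the learner need not know the sets, the blocks or the basis.

Part (a) is the regime also accessible to local tomography and recovery. Part (b) goes beyond it, since it includes mixed few-magnon states and the $W$ state. A $j$-qubit marginal of the $W$ state has entropy $h(j/n)$, where $h$ is the binary entropy. By concavity, the sum in Eq.~\eqref{eq:cmi} is then at least $h'(q/n)=\log[(n-q)/q]$ for every choice of the sets.

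\section{Conclusion and Discussion}

We have shown that QuDDPM admits a tight evidence lower bound for arbitrary quantum data. With superposed denoisers, maximizing it is a convex regression on single copies, and every parameter value can be compiled into a physical backward process. Learning to generate a state is thereby reduced to finding a dictionary that approximates its denoisers.

Several limits remain. No polynomial dictionary can make $\Gamma$ small for all states, because general tomography requires exponentially many copies. Without labels, the guarantee concerns the mean of the ensemble. The polynomials in the circuit construction have large degree, so the sampler is suited to fault-tolerant devices, and we report no numerical experiments. Natural next questions are how to lower this cost and how to learn the dictionary together with the amplitudes.

\clearpage
\onecolumngrid
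\appendix

\section{Proof of Lemma \ref{lem:chain}}
\label{ap:chain}

The function $z$ of Eq.~\eqref{eq:z} is analytic in the upper half-plane. There it satisfies $0\le\re z\le1/2$, and $z=i/(\pi y)+O(|y|^{-2})$ at infinity. For $s>0$, the function $s^z-1$ is therefore bounded, analytic and $O(1/|y|)$, so it belongs to $\cA$.

Since $z$ is imaginary for real $|y|>1$, we have $1-\re s^z=O(y^{-2})$ on the real line. The counterclockwise integral of $s^z-1$ over a large upper semicircle tends to $(i\log s/\pi)(i\pi)=-\log s$. Cauchy's theorem gives
\begin{equation}\label{eq:log}
\int_{\mathbb R}(1-\re s^z)\,dy=-\log s.
\end{equation}
By the spectral theorem, the same statements hold with a positive definite matrix in place of $s$.

Let $\bar\rho$ be $\rho_0$ plus the projector onto its kernel, and put $E_{\bm a}=E_{T,a_T}\cdots E_{1,a_1}$. Define
\begin{equation}
\varphi(y)=\sum_{\bm a}\Tr\big[\rho_0\,\bar\rho^{-z}\,w^z\,K_{1,a_1}(y)\cdots K_{T,a_T}(y)\,d^{-z}\,E_{\bm a}\big].
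\end{equation}
Each factor that depends on $y$ is a constant plus an element of $\cA$. Expanding the product and using $\sum_aE_{t,a}^\dagger E_{t,a}=I$, we get
\begin{equation}
\varphi=1+\Tr\rho_0(\bar\rho^{-z}-I)+\Tr\rho_0(w^z-I)+(d^{-z}-1)+\sum_t\Tr\rho_{t-1}(M_{K_t}-I)+\varphi_2.
\end{equation}
Every term of $\varphi_2$ contains at least two factors from $\cA$. By Eq.~\eqref{eq:hardy}, $\varphi_2$ is integrable and has integral zero. Equation~\eqref{eq:log} now gives
\begin{equation}\label{eq:sumrule}
\int_{\mathbb R}(1-\re\varphi)\,dy=-S(\rho_0)-\Tr\rho_0\log w+\log d+\sum_t\Tr\rho_{t-1}\Ol[K_t].
\end{equation}

It remains to bound the left side from below. For $|y|>1$, the factors $\bar\rho^{-z}$, $w^z$ and $d^{-z}$ are unitary. Passivity gives $\sum_{\bm a}K_{\bm a}K_{\bm a}^\dagger\le I$. By the Cauchy--Schwarz inequality for the Hilbert--Schmidt norm,
\begin{equation}
|\varphi|^2\le\sum_{\bm a}\|\rho_0^{1/2}\bar\rho^{-z}w^zK_{\bm a}\|_2^2\ \sum_{\bm a}\|E_{\bm a}\rho_0^{1/2}\|_2^2\le1.
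\end{equation}
For $|y|<1$ we have $\re z=1/2$, so
\begin{equation}
|\varphi|^2\le\sum_{\bm a}\|w^zK_{\bm a}d^{-z}\|_2^2\ \sum_{\bm a}\|E_{\bm a}\rho_0\bar\rho^{-z}\|_2^2=\Tr\tau_yw.
\end{equation}
Hence $1-\re\varphi\ge0$ for $|y|>1$, and $1-\re\varphi\ge\frac12(1-\Tr\tau_yw)$ for $|y|<1$. The left side of Eq.~\eqref{eq:sumrule} is therefore at least $1-\Tr\tau w$. \qed

\section{Proof of Lemma \ref{lem:factor}}
\label{ap:factor}

\textbf{Factorization.} The functions $P_0-I$ and $Q_0-I$ are in $L^2$. The functions $P-P_0$ and $Q-Q_0$ are bounded and integrable. Thus $P-I,Q-I\in L^2$.

Let $cI\le Q\le CI$, and let $\Pi_+$ be the orthogonal projection from $L^2$ onto $H^2$. The Toeplitz operator $\mathsf T f=\Pi_+(Qf)$ on $H^2\otimes\mathbb C^d$ satisfies $c\le\mathsf T\le C$. Define, column by column,
\begin{equation}\label{eq:toeplitz}
g=-\mathsf T^{-1}\Pi_+(Q-I),\qquad h=Q(I+g)-I.
\end{equation}
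Then $h\in L^2$ and $\Pi_+h=0$, so the entries of $h^\dagger$ lie in $H^2$. Consider
\begin{equation}
(I+g)^\dagger Q(I+g)-I=(I+h^\dagger)(I+g)-I=h^\dagger+g+h^\dagger g.
\end{equation}
The right side lies in $L^2+L^1$, and its Fourier transform is a function that vanishes on the negative half-line. The left side is Hermitian, so the transform also vanishes on the positive half-line. Both sides are therefore zero.

It follows that $\|I+g\|\le c^{-1/2}$, so $g$ and $h$ are bounded. The function $B=I+h^\dagger=(I+g)^{-1}$ then satisfies $B^{\pm1}\in I+\cA$ and $B^\dagger B=Q$.

Apply the same construction to the reflected function to obtain $P(-y)=B'(y)^\dagger B'(y)$, and set $A(y)=B'(-y)^\dagger$. The map $X(y)\mapsto X(-y)^\dagger$ preserves $\cA$. Hence $A^{\pm1}\in I+\cA$ and $AA^\dagger=P$.

\textbf{The constraints.} The tuple $\tilde K_a=A^{-1}K_aB^{-1}$ is causal by Eq.~\eqref{eq:hardy}. For $|y|<1$ we have $P\ge I$, and for $|y|>1$ we have $Q\ge I$. In these two regions, respectively,
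\begin{align}
\sum_a\tilde K_a^\dagger\tilde K_a&=(B^\dagger)^{-1}\Big(\sum_aK_a^\dagger P^{-1}K_a\Big)B^{-1}\le(B^\dagger)^{-1}QB^{-1}=I,\\
\sum_a\tilde K_a\tilde K_a^\dagger&=A^{-1}\Big(\sum_aK_aQ^{-1}K_a^\dagger\Big)(A^\dagger)^{-1}\le A^{-1}P(A^\dagger)^{-1}=I.
\end{align}

\textbf{The loss.} In both regions, the integrand of Eq.~\eqref{eq:O}, including its factor $1/2$, equals
\begin{equation}
o_K=I-\re M_K+\tfrac12(P_0-I)+\tfrac12\cN^\dagger(Q_0-I).
\end{equation}
Write $A=I+\alpha$ and $B=I+\beta$. Expanding $M_K=\sum_aA\tilde K_aBE_a$ gives
\begin{equation}
M_K=M_{\tilde K}+\alpha+\cN^\dagger(\beta)+Y,
\end{equation}
where $Y$ is integrable with integral zero, by Eq.~\eqref{eq:hardy}. We also have $2\re\alpha=P-I-\alpha\alpha^\dagger$ and $2\re\beta=Q-I-\beta^\dagger\beta$. Substitution yields
\begin{equation}
I-\re M_{\tilde K}=o_K+\tfrac12(P-P_0)+\tfrac12\cN^\dagger(Q-Q_0)-\tfrac12\alpha\alpha^\dagger-\tfrac12\cN^\dagger(\beta^\dagger\beta)+\re Y.
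\end{equation}
Every term on the right is integrable, so $\tilde K$ is passive. Integrating and dropping the two negative semidefinite terms gives $\Ol[\tilde K]\le O[K]+\delta I$. \qed

\section{Circuit construction and proof of Lemma \ref{lem:circuit}}
\label{ap:circuit}

A circuit \emph{encodes} a possibly rectangular matrix if that matrix is the block of the circuit with specified input and output ancillas in the state $|0\rangle$. We use three facts from Ref.~\cite{GSLW} (Lemmas 52 and 53, Theorem 41 and Theorem 30 of the arXiv version). Errors are in operator norm, and $\xi,\delta\in(0,1/2)$.
\begin{itemize}
\item[(E1)] Encodings can be multiplied. A linear combination of encoded matrices can be encoded after division by the $\ell_1$ norm of its coefficients.
\item[(E2)] If $X/\lambda$ is encoded and $X\ge cI>0$, then $(c/2)X^{-1}$ can be encoded to error $\xi$ with $O((\lambda/c)\log(1/\xi))$ uses of the circuit and its inverse.
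\item[(E3)] If $X/\lambda$ is encoded, $\lambda>1$ and $\|X\|\le1-\delta$, then $X$ can be encoded to error $\xi$ with $O((\lambda/\delta)\log(\lambda/\xi))$ uses.
\end{itemize}
Fix a timestep and omit its index.

\textbf{Step 1: Choosing $P$ and $Q$.} Put $\kappa=1+R\sqrt{mp}$ and $u=1/(1+y^2)=(2-\zeta-\zeta^{-1})/4$. Since $|e_k|\le\sqrt u$, the matrices $\sum_aK_a^\dagger K_a$ and $\sum_aK_aK_a^\dagger$ lie between $0$ and $\kappa^2I$. The row of operators $(K_a-E_a^\dagger)_a$ has norm at most $\kappa\sqrt u$.

For even $J$, define
\begin{equation}
\chi=\sum_{j>J/2}\binom Jj u^j(1-u)^{J-j},\qquad\omega=[4u(1-u)]^{J/2}.
\end{equation}
If $u\le1/2$, each product $u^j(1-u)^{J-j}$ with $j\ge J/2$ is at most $[u(1-u)]^{J/2}$. If $u>1/2$, the same holds for $j\le J/2$. Hence $|\chi-\mathbf 1_{|y|<1}|\le\omega$.

The substitution $|y|=e^v$ gives $\int\omega\,dy=2\int\operatorname{sech}^{J-1}v\,dv=O(J^{-1/2})$. Choose $J=O(\kappa^4/\delta^2)$ so that $2\kappa^2\int\omega\,dy\le\delta/2$. With $\nu=\kappa^2\omega+\delta u/(2\pi)$, set
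\begin{equation}
Q=I+\chi\Big(\sum_aK_a^\dagger K_a-I\Big)+\nu I,\qquad
P=I+(1-\chi)\Big(\sum_aK_aK_a^\dagger-I\Big)+\nu I.
\end{equation}
Both $Q-Q_0$ and $P-P_0$ lie between $\delta u/(2\pi)$ and $\delta u/(2\pi)+2\kappa^2\omega$. The norm of each therefore has integral at most $\delta$.

For $|y|>2\kappa$ we have $Q_0=I$ and $P_0\ge I/4$, because the row $(E_a^\dagger)_a$ is a co-isometry. For $|y|\le2\kappa$, the term $\delta u/(2\pi)$ gives a lower bound. Thus
\begin{equation}
cI\le P,Q\le CI,\qquad c=\frac{\delta}{2\pi(1+4\kappa^2)},\qquad C=4\kappa^2.
\end{equation}
Lemma~\ref{lem:factor} provides a passive $\tilde K$ with $\Ol[\tilde K]\le O[K]+\delta I$.

\textbf{Step 2: Reducing to a finite linear system.} The functions $P$ and $Q$ are Laurent polynomials in $\zeta$ of degree at most $\Delta=J+m$. Both equal $I$ at $\zeta=1$. We can therefore write
\begin{equation}
Q=\sum_{|j|\le\Delta}\zeta^jQ_j,\qquad Q-I=\sum_{j=-\Delta}^{\Delta-1}e_jb_j,\qquad b_j=2\sqrt\pi\sum_{k\le j}(Q_k-\delta_{k0}I).
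\end{equation}
Since $0\le\chi,\omega\le1$, their Laurent coefficients have modulus at most one. Each $Q_j$ and $b_j$ is thus an explicit linear combination of polynomially many products of the given circuits and their inverses, with polynomially bounded coefficients.

In the basis $(e_k)_{k\ge0}$, the operator $\mathsf T$ has blocks $Q_{k-k'}$. The function $\Pi_+(Q-I)$ is the column $\bm b=\sum_{j=0}^{\Delta-1}|j\rangle\otimes b_j$. By Eq.~\eqref{eq:toeplitz}, the coefficients of $g=B^{-1}-I$ form the column
\begin{equation}
-\frac1C\sum_{j\ge0}(I-\mathsf T/C)^j\,\bm b.
\end{equation}
The $j$-th summand is supported on $k<(j+1)\Delta$ and has norm at most $(1-c/C)^j\|\bm b\|$. Evaluating it at a point $y$ multiplies this bound by at most $\sqrt{(j+1)\Delta}$. The series for $g$ therefore converges uniformly. In particular $g$ is continuous, and the same argument applies to $A^{-1}$. So the first constraint in Eq.~\eqref{eq:passive} holds for $\tilde K$ at every $|y|<1$.

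Let $\mathsf T'$ be the compression of $\mathsf T$ to $k<j_0\Delta$, so that $c\le\mathsf T'\le C$. Define
\begin{equation}\label{eq:section}
\hat g(y)=-\Big(\sum_{0\le k<j_0\Delta}e_k(y)\langle k|\otimes I\Big)(\mathsf T')^{-1}\bm b.
\end{equation}
The series for $g$ and $\hat g$ agree in their first $j_0$ terms, and their remaining terms obey the same bounds. Hence
\begin{equation}
\sup_y\|g(y)-\hat g(y)\|\le\frac{2\|\bm b\|}{C}\sum_{j\ge j_0}\sqrt{(j+1)\Delta}\,(1-c/C)^j.
\end{equation}
An error $\xi$ requires only $j_0=\poly\cdot\log(1/\xi)$.

\textbf{Step 3: Encoding the denoiser.} The matrix $\mathsf T'$ is a sum of truncated shifts tensored with the $Q_j$. A truncated shift is a block of a cyclic shift on a larger register. By (E1), we can encode $\mathsf T'$, the column $\bm b$, the row in Eq.~\eqref{eq:section} and the column $\sum_a|a\rangle\otimes K_a(y)$, each with polynomial normalization.

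By (E2), we can then encode $B(y)^{-1}$ with polynomial normalization, at a cost polylogarithmic in the inverse error. The reflection $y\mapsto-y$ sends $\zeta$ to $\zeta^{-1}$, so the same construction encodes $A(y)^{-1}=[B'(-y)^{-1}]^\dagger$.

For $|y|<1$, the column $V(y)=\sum_a|a\rangle\otimes\tilde K_a(y)$ is a contraction. Put $\xi=\delta/(4Td)$, so that $\log(1/\xi)$ is polynomial. Multiplying the encodings gives an encoding of $X/\lambda$, where $\lambda>1$ is polynomial and $\|X-(1-2\delta)V\|\le\xi$. Then $\|X\|\le1-\delta$. By (E3), a polynomial-size circuit encodes a contraction $V'=\sum_a|a\rangle\otimes V'_a$ with
\begin{equation}
\|V'-(1-2\delta)V\|\le2\xi.
\end{equation}

\textbf{Step 4: The backward process.} With probability $\delta$, return the random input unchanged. Otherwise draw one $y$ uniformly from $(-1,1)$ and run the circuits of Step 3 for $t=T,\dots,1$. After each circuit, measure all ancillas and continue with the data register, whatever the outcome.

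The $V'_a$ are among the Kraus operators of each step. For fixed $y$, the mean output therefore dominates the operator obtained from the $V'_a$ alone. Replacing $V'$ by $(1-2\delta)V$ changes that operator by at most $4\xi$ in trace norm per step. Averaging over $y$, we obtain
\begin{equation}
\rho_{\bm\theta}\ge(1-\delta)\big[(1-2\delta)^{2T}\tau-4T\xi I\big]+\frac\delta dI\ge(1-\delta)(1-2\delta)^{2T}\tau\ge e^{-10T\delta}\tau.
\end{equation}
The last step uses $1-s\ge e^{-2s}$ for $0\le s\le1/2$. \qed

\section{Proof of Theorem \ref{thm:tight}}
\label{ap:tight}

Write $\rho=\sum_i\lambda_i|u_i\rangle\langle u_i|$ and $\sigma=\cN(\rho)=\sum_j\mu_j|v_j\rangle\langle v_j|$. The matrix $\omega_{ij}=\sum_a|\langle v_j|E_a|u_i\rangle|^2$ is doubly stochastic, and $\sum_i\omega_{ij}\lambda_i=\mu_j$. In particular $\omega_{ij}\lambda_i=0$ when $\mu_j=0$. Omitting vanishing terms, we have
\begin{equation}\label{eq:entropydiff}
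S(\rho)-S(\sigma)=-\sum_{ij}\omega_{ij}\lambda_i\log\frac{\lambda_i}{\mu_j}.
\end{equation}

Given scalar functions $f_{ij}\in1+\cA$, define $K$ by $\langle u_i|K_a|v_j\rangle=f_{ij}\langle u_i|E_a^\dagger|v_j\rangle$. Equation~\eqref{eq:O} gives $\Tr\rho\,O[K]=\sum_{ij}\omega_{ij}\Phi_{\lambda_i,\mu_j}(f_{ij})$, where
\begin{equation}
\Phi_{\lambda,\mu}(f)=\frac12\int_{|y|<1}\big(\mu|f|^2+\lambda-2\lambda\re f\big)dy+\frac\lambda2\int_{|y|>1}|f-1|^2dy.
\end{equation}
We have $|s^z|^2=s$ for $|y|<1$ and $|s^z|=1$ for $|y|>1$. Equation~\eqref{eq:log} therefore gives
\begin{equation}
\Phi_{\lambda,\mu}(s^z)=\mu s-\lambda-\lambda\log s.
\end{equation}

\textbf{Clipping.} Let $s_{ij}$ be the point of $[\eta,r/\eta]$ nearest to $\lambda_i/\mu_j$, and let $s_{ij}=\eta$ if $\lambda_i\mu_j=0$. Take $f_{ij}=s_{ij}^z$. Relative to Eq.~\eqref{eq:entropydiff}, the excess of one entry is
\begin{equation}
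\mu s-\lambda+\lambda\log\frac{\lambda}{\mu s}.
\end{equation}
It is zero if the ratio was not clipped. It is at most $\eta\mu$ if the ratio was raised, and at most $\eta\lambda^2/(r\mu)$ if the ratio was lowered.

Now $\sum_{ij}\omega_{ij}\mu_j=1$. Moreover, $\lambda_iE_a|u_i\rangle\langle u_i|E_a^\dagger\le\sigma$ implies $\lambda_i\langle u_i|E_a^\dagger\sigma^{-1}E_a|u_i\rangle\le1$, with the inverse taken on the support. Multiplying by $\lambda_i$ and summing over $i$ and $a$ gives $\sum_{ij}\omega_{ij}\lambda_i^2/\mu_j\le r$. The total excess is therefore at most $2\eta$.

\textbf{Truncation.} Fix $s\in[\eta,r/\eta]$ and write $f=s^z=1+\sum_{k\ge0}c_ke_k$. In the variable $\zeta$ we have $z=\frac14-\frac1\pi\arctan\zeta$. The $c_k$ are the Taylor coefficients of
\begin{equation}
\Psi(\zeta)=2\sqrt\pi\,\frac{f-1}{1-\zeta}.
\end{equation}
There is $\Lambda=(r/\eta)^{O(1)}$ such that $|\Psi|\le\Lambda$ and $|\Psi'|\le\Lambda/|1+\zeta^2|$ in the unit disc. For $|\zeta-1|\ge1/2$, this follows from $|f|\le\max(1,\sqrt s)$ and $df/d\zeta=-f\log s/[\pi(1+\zeta^2)]$. For $|\zeta-1|<1/2$, it follows from Cauchy's estimates, because $f$ is analytic and bounded by $e^{O(|\log s|)}$ on $|\zeta-1|\le1$, and equals $1$ at $\zeta=1$.

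The first bound gives $\|f-1\|_{L^2}^2=\sum_k|c_k|^2\le\Lambda^2$. The second bound and Parseval's identity on the circle of radius $\varrho$ give
\begin{equation}
\sum_kk^2|c_k|^2\varrho^{2k-2}\le\frac{\Lambda^2}{1-\varrho^4}.
\end{equation}
Taking $\varrho=1-1/m$ yields $\sum_{m\le k<2m}|c_k|^2=O(\Lambda^2/m)$. Summing over dyadic ranges, the truncation $f^{(m)}=1+\sum_{k<m}c_ke_k$ satisfies $\|f-f^{(m)}\|_{L^2}=O(\Lambda/\sqrt m)$.

Expanding $\Phi$ in powers of $f-1$ shows that
\begin{equation}
|\Phi_{\lambda,\mu}(f^{(m)})-\Phi_{\lambda,\mu}(f)|\le(\lambda+\mu)(\Lambda+\sqrt2)\,\|f-f^{(m)}\|_{L^2}.
\end{equation}
Since $\sum_{ij}\omega_{ij}(\lambda_i+\mu_j)=2$, truncation at some $m_0=\poly(r/\eta)$ costs at most $\eta$. Finally, $\sum_{k,a}\Tr Y_{k,a}^\dagger Y_{k,a}\le\Lambda^2\sum_{ij}\omega_{ij}=\Lambda^2d$, and we may take $m_0\ge\Lambda^2$. \qed

\section{Proof of Theorem \ref{thm:train}}
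\label{ap:train}

Fix $t$ and write $\rho=\rho_{t-1}$, $\sigma=\rho_t$ and $\theta=\bm\theta_t$. Insert Eq.~\eqref{eq:ansatz} into Eq.~\eqref{eq:O} and use $\sum_aE_aE_a^\dagger=I$. The $t$-th term of the loss becomes
\begin{equation}
\ell(\theta)=\tfrac12\theta^\dagger\big[\Omega\otimes G+(I-\Omega)\otimes G'\big]\theta+\re\sum_{k,l}v_kb_l\theta_{k,l},
\end{equation}
where $\Omega_{kk'}=\int_{-1}^1\bar e_ke_{k'}\,dy$, $v_k=\int_{-1}^1e_k\,dy$, and
\begin{equation}
G_{ll'}=\mathbb E_a\Tr\sigma W_l^\dagger W_{l'},\qquad
G'_{ll'}=\mathbb E_a\Tr\rho W_{l'}W_l^\dagger,\qquad
b_l=\mathbb E_a\big[\Tr\sigma U_aW_l-\Tr\rho W_lU_a\big].
\end{equation}
Orthonormality gives $0\le\Omega\le I$ and $\|v\|_2\le\sqrt2$. The matrices $G$ and $G'$ are Gram matrices, so $\ell$ is convex.

\textbf{Part (i).} Let $\bm\theta^*$ minimize $\cL$. Convexity gives
\begin{equation}
\cL(\bm\theta)-\cL(\bm\theta^*)\le\|\nabla\cL(\bm\theta)\|_2\,\|\bm\theta-\bm\theta^*\|_2\le2R\sqrt T\,\|\nabla\cL(\bm\theta)\|_2.
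\end{equation}
By Theorem~\ref{thm:elbo}, the left side is at least $\DM(\rho_0\|\rho_{\bm\theta})-\Gamma-\varepsilon$.

\textbf{Part (ii).} Identifying $\mathbb C^{mp}$ with $\mathbb R^{2mp}$, we have
\begin{equation}
\nabla\ell=\big[\Omega\otimes G+(I-\Omega)\otimes G'\big]\theta+\overline{v\otimes b}.
\end{equation}
One copy of $\rho$ or $\sigma$ is obtained by running the forward process on one training state. To estimate the expectation of a unitary, choose the real or imaginary Hadamard test with equal probability, and multiply its outcome $\pm1$ by $2$ or $2i$, respectively. This estimate is unbiased and has modulus $2$.

Draw $l,l',a$ uniformly. Estimate $G$ by $\hat G=p^2X|l\rangle\langle l'|$, where $X$ is such an estimate of $\Tr\sigma W_l^\dagger W_{l'}$. Then $\mathbb E\hat G=G$ and $\mathbb E\|(\Omega\otimes\hat G)\theta\|_2^2\le4p^3R^2$. Treat $G'$ in the same way. Two further tests with a uniformly random $l$ give an unbiased estimate of $b$ with norm at most $4p$. Four training states thus give an unbiased gradient estimate $\hat\nabla$ with
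\begin{equation}
\big(\mathbb E\|\hat\nabla\|_2^2\big)^{1/2}\le4p^{3/2}R+4\sqrt2\,p\le10p^{3/2}R=:L.
\end{equation}

The rest is the standard analysis of stochastic gradient descent. Set $\theta^{(1)}=0$, and let $\theta^{(j+1)}$ be the projection of $\theta^{(j)}-\gamma\hat\nabla$ onto the ball of radius $R$. If $\theta^*$ minimizes $\ell$ on this ball, convexity gives
\begin{equation}
\mathbb E\|\theta^{(j+1)}-\theta^*\|_2^2\le\mathbb E\|\theta^{(j)}-\theta^*\|_2^2-2\gamma\,\mathbb E\big[\ell(\theta^{(j)})-\ell(\theta^*)\big]+\gamma^2L^2.
\end{equation}
Sum over $N$ iterations with $\gamma=R/(L\sqrt N)$. The average iterate has expected excess loss at most $RL/\sqrt N$. For $N=\lceil100T^2p^3R^4/\varepsilon^2\rceil$, this is at most $\varepsilon/T$.

Training all $T$ steps uses $4TN$ states and gives $\mathbb E\,\cL(\bar{\bm\theta})\le\min\cL+\varepsilon$. Theorem~\ref{thm:elbo} then gives Eq.~\eqref{eq:train}. \qed

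\section{Proof of Corollary \ref{cor:examples}}
\label{ap:examples}

The elements of $\mathcal P_q$ are orthonormal for the inner product $\mathbb E_a\Tr[W(a)^\dagger W'(a)]/d$. A denoiser $E_a^\dagger+\sum_ke_kY_{k,a}$ whose coefficients have Pauli weight at most $q$ therefore has the form~\eqref{eq:ansatz}, with
\begin{equation}
\|\bm\theta_t\|_2^2=\frac1d\sum_{k,a}\Tr Y_{k,a}^\dagger Y_{k,a}.
\end{equation}
Put $\eta=\varepsilon/(3n)$. The states $\rho_{t-1}$ and $\rho_0$ have the same marginal on qubits $t,\dots,n$.

\textbf{Part (a).} Apply Theorem~\ref{thm:tight} to the marginal on $\{t\}\cup C_t$, and extend the denoiser by the identity. It has weight at most $q$, and $\|\bm\theta_t\|_2^2\le m_0$. Its loss is at most $S(t|C_t)-\log2+3\eta$. Summing over $t$ and subtracting $S(\rho_0)=\sum_tS(t|C_tF_t)$ gives Eq.~\eqref{eq:cmi}.

\textbf{Part (b).} At step $t$, let $\rho$ be the marginal on those qubits of the block of $t$ that have index at least $t$, and put $\sigma=\cN_t(\rho)$. The product structure gives $S(\rho)-S(\sigma)=S(\rho_{t-1})-S(\rho_t)$. Both states are supported in the range of the projector $\Pi$ onto strings with at most $q+1$ excitations. This range has dimension $n^{O(q)}$.

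In Appendix~\ref{ap:tight}, all entries with $\lambda_i\mu_j=0$ use the same function $f$, namely the truncation of $\eta^z$. The denoiser constructed there is therefore
\begin{equation}
K_a=fE_a^\dagger+\sum_ke_kX_{k,a},\qquad X_{k,a}=\Pi X_{k,a}\Pi,\qquad\sum_{k,a}\|X_{k,a}\|_2^2\le4\Lambda^2\Tr\Pi.
\end{equation}
The first term has Pauli weight at most one. By Eq.~\eqref{eq:O}, the loss depends on $K_a$ only through $\Pi K_a$ and $K_a\Pi$.

Label basis strings by their sets of excited qubits. Let $\hat N$ count excitations, and let $\sigma_V^\pm$ be the product of the raising or lowering operators on a set $V$. In each $X_{k,a}$, replace the matrix unit $|V\rangle\langle V'|$, where $|V|,|V'|\le q+1$, by
\begin{equation}
Z_{V,V'}=\sigma_V^+\prod_{j=1}^{q+1}\Big(I-\frac{\hat N}{j}\Big)\,\sigma_{V'}^-.
\end{equation}
On the range of $\Pi$, the middle product is the projector onto the string with no excitations. Hence $Z_{V,V'}\Pi=\Pi Z_{V,V'}=|V\rangle\langle V'|$, and the replacement leaves the loss unchanged.

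Each $Z_{V,V'}$ is a polynomial of degree at most $3q+3$ in single-qubit operators, so its Pauli weight is at most $3q+3$ for any choice of the product basis. Its operator norm is at most $n^{q+1}$. The modified denoiser therefore lies in the ansatz with dictionary $\mathcal P_{3q+3}$ and $R=n^{O(q)}\poly(1/\varepsilon)$. Summing over $t$ gives $\Gamma\le3n\eta=\varepsilon$. \qed

\end{document}
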